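# Leverage and the minimal signal for group penalized expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group penalized expectile regression (GPER) and its coupled version (COGPER) select the groups of predictors that act on an expectile, or on the mean and the scale, of a response. With $s$ active groups of size $d$ among $K$ groups and $p$ predictors, the existing oracle theorems need a signal of order at least $\sqrt{sd\log p/n}$. We show that, under a restricted eigenvalue condition, the same algorithms return the oracle estimator at a signal of order
$$\sqrt{\{d+\log K+(2\tau-1)^2L\}/n},$$
where $\tau$ is the expectile level. For errors with bounded densities, $L$ is the sum of the squared leverages of the active design. In general it is at most $sd$. The design is fixed and its leverages are unrestricted. We also prove that no selection procedure can avoid the leverage term, so that the rate is minimax whenever $d\lesssim\log K+(2\tau-1)^2L$. For GPER, this term remains necessary, up to a logarithmic factor, in balanced orthogonal designs.

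**Keywords** Expectile · Group selection · Oracle property · Leverage · Minimax rate

## 1 Introduction

Penalized regression is the usual way to select variables in high dimensions. The group Lasso (Yuan and Lin 2006) selects predictors in blocks, and its sharp rates were obtained by Lounici et al. (2011). The non-convex penalties SCAD (Fan and Li 2001) and MCP (Zhang 2010) remove its shrinkage bias, and can be fitted by local linear approximation (LLA; Zou and Li 2008). Fan et al. (2014) proved that two LLA steps give the oracle estimator when the signal is strong. Zhang (2013) and Fan et al. (2018) weakened the signal condition by allowing a logarithmic number of steps. Bi and Pan (2018) treated grouped least squares, and Tan et al. (2022) treated smoothed quantile regression with a random design.

Expectile regression (Newey and Powell 1987) describes heteroscedastic data through an asymmetric squared loss. Gu and Zou (2016) established its oracle property in high dimensions at a signal of order $\sqrt{s\log p/n}$. They also studied a coupled loss which separates mean effects from scale effects. Zhao et al. (2022) and Man et al. (2024) developed robust versions. The latter obtained the oracle rate of convergence for ungrouped random designs and errors of finite variance.

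The closest work is that of Ouhourane et al. (2024), who introduced GPER and COGPER. Their Theorems 4 and 7 show that the group LLA (GLLA) algorithm finds the oracle estimator for a fixed design and sub-Gaussian errors. As explained in Sect. 2.2, these theorems need a signal of order at least $\sqrt{sd\log p/n}$. For least squares, $\sqrt{(d+\log K)/n}$ is enough. One may therefore ask how much of the gap is real.

In this paper we show that the answer is given by the leverages of the active design. Unlike the least squares oracle, the expectile oracle is nonlinear in the errors. We bound its nonlinear part for every fixed design, with no logarithmic loss and no condition on the sample size. This leads to oracle theorems for GPER and COGPER at the signal displayed in the abstract. We then show that the leverage term is a limit for all procedures. To our knowledge, both the leverage bounds and the lower bounds are new.

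The underlying bias has a long history. It appears in M-estimation with many regressors (Huber 1973; Mammen 1989; see also Lei et al. 2018) and in the incidental parameter problem (Neyman and Scott 1948). For panel quantile regression, Rosen (2012) studied the loss of identification in short panels, while Kato et al. (2012), Arellano et al. (2026) and Chiang and Wu (2026) studied long panels. Two of our techniques are borrowed. The contraction argument for GLLA follows Zhang (2013) and Fan et al. (2018). Priors with matching moments come from Lepski et al. (1999) and Cai and Low (2011), and were recently used for affine families under two-level sampling in arXiv:2612.35086.

Section 2 gives the upper and lower bounds for GPER, and Sect. 3 gives those for COGPER. Section 4 discusses their scope. The proofs are in the appendices.

## 2 Expectile regression with group penalties

### 2.1 The GPER model and the GLLA algorithm

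Fix $\tau_0\in(0,1/2)$, let $\tau\in[\tau_0,1-\tau_0]$, and put $\alpha=2\tau-1$. The expectile loss and its derivative are
$$\rho_\tau(u)=|\tau-\mathbb 1(u\le0)|u^2,\qquad \psi(u)=\rho_\tau'(u)=u+\alpha|u|.$$
The expectile $\mathscr E^\tau(Y)$ is the root of $t\mapsto\mathbb E\psi(Y-t)$. We consider the model
$$\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\epsilon,\qquad \mathscr E^\tau(\epsilon_i)=0,\tag{1}$$
where the $n\times p$ matrix $\mathbf X$ is fixed. Its columns form $K$ disjoint groups $\mathbf X_1,\dots,\mathbf X_K$ of size at most $d$. The active set $\mathcal A=\{k:\boldsymbol\beta_k^*\ne0\}$ has $s\ge1$ groups, which contain $D\le sd$ columns in total. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\mathbf v\|_{2,1}=\sum_k\|\mathbf v_k\|$ and $\|\mathbf v\|_{2,\infty}=\max_k\|\mathbf v_k\|$.

Let $\Psi_\tau(\boldsymbol\beta)=n^{-1}\sum_i\rho_\tau(y_i-\mathbf x_i^\top\boldsymbol\beta)$. The oracle estimator $\hat{\boldsymbol\beta}^o$ minimizes $\Psi_\tau$ over the vectors supported on $\mathcal A$. The GLLA iterates are any solutions of
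$$\hat{\boldsymbol\beta}^{(t)}\in\arg\min_{\boldsymbol\beta}\Big\{\Psi_\tau(\boldsymbol\beta)+\sum_kw_k^{(t)}\|\boldsymbol\beta_k\|\Big\},\qquad w_k^{(0)}=\lambda_0,\quad w_k^{(t+1)}=P_\lambda'(\|\hat{\boldsymbol\beta}_k^{(t)}\|).\tag{2}$$
Thus $\hat{\boldsymbol\beta}^{(0)}$ is the group Lasso. Solutions exist because the objective is a continuous coercive function of $\mathbf X\boldsymbol\beta$ and the penalized blocks. We assume that, for constants $a>a_2>0$ and $a_1>0$,
$$0\le P_\lambda'\le\lambda,\qquad P_\lambda'\ge a_1\lambda\ \text{ on }[0,a_2\lambda],\qquad P_\lambda'=0\ \text{ on }[a\lambda,\infty).$$
Both SCAD and MCP satisfy this.

### 2.2 Theory for non-convex penalized GPER

We use the following conditions.

- (C1) $\|\mathbf X_k\|^2\le n\bar\rho$ for all $k$.
- (C2) The $\epsilon_i$ are independent, $\mathscr E^\tau(\epsilon_i)=0$, and $\mathbb E\exp(\epsilon_i^2/\sigma^2)\le2$.
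- (C3) For some $\nu\in[0,1]$ and $M\ge1$, $P(|\epsilon_i|\le t)\le M(t/\sigma)^\nu$ for all $i$ and all $t>0$.
- (C4) For some $\kappa>0$, $\|\mathbf X\mathbf v\|^2\ge n\kappa\|\mathbf v\|^2$ whenever $\|\mathbf v\|_{2,1}\le4\sqrt s\|\mathbf v\|$.
- (C5) For some $\rho_{\min},\varrho>0$, $\mathbf X_{\mathcal A}^\top\mathbf X_{\mathcal A}\succeq n\rho_{\min}\mathbf I$, and $\|\mathbf X\mathbf v\|^2\ge n\varrho\|\mathbf v_{\mathcal A}\|_{2,1}\|\mathbf v\|_{2,\infty}$ whenever $\|\mathbf v_{\mathcal A^c}\|_{2,1}\le3\|\mathbf v_{\mathcal A}\|_{2,1}$.

Condition (C1) holds with $\bar\rho=1$ once each group is orthonormalized. The errors need not be identically distributed. Condition (C3) is void for $\nu=0$, and it holds with $\nu=1$ if the error densities are at most $M/(2\sigma)$. Condition (C4) is a group version of the restricted eigenvalue condition of Bellec et al. (2018). The alternative (C5) is the invertibility condition of Ouhourane et al. (2024).

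Let $h_1,\dots,h_n$ be the diagonal entries of the orthogonal projection on the column space of $\mathbf X_{\mathcal A}$, and define
$$L_\nu=\sum_{i=1}^nh_i^{1+\nu}\le D.\tag{3}$$
This quantity controls the nonlinear part of the oracle estimator.

**Proposition 1** *Assume (C2), (C3), and that $\mathbf X_{\mathcal A}$ has full column rank. Let $\mathbf W=\operatorname{diag}(1+\alpha\,\mathbb E\operatorname{sgn}\epsilon_i)$. Then*
$$\mathbb E\big\|\mathbf X(\hat{\boldsymbol\beta}^o-\boldsymbol\beta^*)-\mathbf X_{\mathcal A}(\mathbf X_{\mathcal A}^\top\mathbf W\mathbf X_{\mathcal A})^{-1}\mathbf X_{\mathcal A}^\top\psi(\boldsymbol\epsilon)\big\|^2\le C\alpha^2\sigma^2L_\nu,$$
*where $C$ depends only on $\tau_0$ and $M$.*

The proof is given in Appendix 1. For $\delta\in(0,1/2]$, set
$$r_0=\sigma\sqrt{\frac{d+\log(K/\delta)}n},\qquad r=\sigma\sqrt{\frac{d+\log(K/\delta)+\alpha^2\min(D,L_\nu/\delta)}n}.\tag{4}$$

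**Theorem 2** *Assume (C1)–(C3).*

*(a) Under (C4), there is a constant $C_1\ge1$, depending only on $\tau_0,\bar\rho,M,\kappa,a,a_1,a_2$, with the following property. Suppose that*
$$\lambda_0\ge C_1r_0,\qquad \lambda\ge C_1\max(r,\lambda_0),\qquad \min_{k\in\mathcal A}\|\boldsymbol\beta_k^*\|\ge C_1\lambda.$$
*Then, with probability at least $1-\delta$, $\hat{\boldsymbol\beta}^o$ has support $\mathcal A$ and $\hat{\boldsymbol\beta}^{(t)}=\hat{\boldsymbol\beta}^o$ for every*
$$t\ge t^*=1+\big\lceil\log_2\max(1,C_1\sqrt s\,\lambda_0/\lambda)\big\rceil.$$
*In particular, $t^*\le1+\lceil\frac12\log_2s\rceil$.*

*(b) Under (C5), the conclusion holds with $t^*=1$ if $\lambda_0\ge C_1r_0$, $\lambda\ge C_1\max(r,\lambda_0/\varrho)$ and $\min_{k\in\mathcal A}\|\boldsymbol\beta_k^*\|\ge(a+1)\lambda$. Here $C_1$ depends on $\rho_{\min}$ instead of $\kappa$.*

The proof is given in Appendix 2.

To compare with Theorem 4 of Ouhourane et al. (2024), note that $\varrho\le2\bar\rho/\sqrt s$ for every design. Indeed, take $\mathbf v$ supported on $\mathcal A$ with block norms $1,s^{-1/2},\dots,s^{-1/2}$. Then $\|\mathbf v\|_{2,1}\|\mathbf v\|_{2,\infty}\ge\sqrt s$, while the average of $\|\mathbf X\mathbf v\|^2$ over the signs of the blocks is at most $2n\bar\rho$. The compatibility constant used in their proof is no larger than $\varrho$. Their theorem needs $\lambda\gtrsim\lambda_0/\varrho$ and $\lambda_0\gtrsim\sigma\sqrt{d\log p/n}$, and hence a signal of order at least $\sigma\sqrt{sd\log p/n}$.

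Part (a) needs only a signal of order $r$. At a fixed confidence level this gives the following rates.

| Errors and design | Sufficient signal, divided by $\sigma$ |
|---|---|
| Sub-Gaussian errors | $\sqrt{(d+\log K+\alpha^2D)/n}$ |
| In addition, bounded densities | $\sqrt{(d+\log K+\alpha^2\sum_ih_i^2)/n}$ |
| In addition, $\max_ih_i\lesssim D/n$ | $\sqrt{(d+\log K)/n}+\lvert\alpha\rvert D/n$ |

In the last case the least squares rate is reached as soon as $n\gtrsim\alpha^2D^2/(d+\log K)$.

### 2.3 Lower bounds for GPER

A *selector* is any estimator of the active set based on $(\mathbf X,\mathbf y)$. Let $m,T\ge1$ be integers with $2mT\le n$. Divide $2mT$ observations into $m$ blocks, each made of two cells of size $T$. The *block design* has the following columns:

- the $m$ block indicators, multiplied by $\sqrt{n/(2T)}$ and grouped in any way;
- a contrast $\mathbf z$, which forms a group by itself and equals $\sqrt{n/(2mT)}$ on the first cell of each block and its negative on the second cell.

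Any remaining rows are zero. Since $\mathbf X^\top\mathbf X=n\mathbf I$, conditions (C1) and (C4) hold with $\bar\rho=\kappa=1$.

**Theorem 3** *Let $\tau\ne1/2$, $\nu\in[0,1]$, $\bar L=2mT^{-\nu}$ and $J=1+\min(T,\lceil\log m\rceil)$. There is a constant $c=c(\tau_0)>0$ such that every selector fails with probability at least $3/8$ under some model (1) on the block design for which (C2) and (C3) hold with $M=18$, $\bar L/4\le L_\nu\le\bar L$, and*
$$\min_{k\in\mathcal A}\|\boldsymbol\beta_k^*\|\ge\frac{c|\alpha|\sigma}{J^{(3-\nu)/2}}\sqrt{\frac{\bar L}n}.$$

The proof is given in Appendix 3.

For bounded $T$, the bound matches the leverage term in (4) up to a constant. For $2mT=n$, all leverages are equal and $D\asymp m$. With bounded densities, a signal of order $|\alpha|\sigma D/(n\log(eD))$ is then necessary. Hence the quadratic sample size found above cannot be reduced, apart from logarithms, by any bias correction. Without a density bound, a signal of order $|\alpha|\sigma\sqrt{D/n}/\log^{3/2}(eD)$ is necessary however large $n$ is.

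Now fix $n,K,d,\sigma,\nu,\tau$ and $\bar L$. Consider all models with at most $K$ groups of size at most $d$ and with $L_\nu\le\bar L$, which satisfy (C1)–(C4) with $\bar\rho=2$, $\kappa=1/7$ and a sufficiently large $M=M(\tau_0)$. Let $b^*$ be the infimum of those $b$ for which one selector succeeds with probability at least $3/4$ in all such models whose active groups have norm at least $b$.

**Corollary 4** *There are constants $c,C>0$, depending only on $\tau_0$, such that if $K\ge16$, $\log K\le cn$ and $3\le\bar L\le\min\{n/4,(K-2)d\}$, then*
$$c\sigma\sqrt{\frac{\log K+\alpha^2\bar L}n}\le b^*\le C\sigma\sqrt{\frac{d+\log K+\alpha^2\bar L}n}.\tag{5}$$
*The upper bound is attained by GPER with the GLLA algorithm.*

The proof is given in Appendix 4.

## 3 Coupled group penalized expectile regression

### 3.1 The COGPER model

Let $\tau\ne1/2$ and consider
$$y_i=\mathbf x_i^\top\boldsymbol\beta^*+(\mathbf x_i^\top\boldsymbol\gamma^*)\eta_i,\qquad \mathbf x_i^\top\boldsymbol\gamma^*>0,\tag{6}$$
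where the $\eta_i$ are i.i.d., centered and non-degenerate. Their expectile satisfies $e_\tau=\alpha\,\mathbb E|\eta_1-e_\tau|\ne0$. Therefore $\boldsymbol\phi^*=e_\tau\boldsymbol\gamma^*$ has the same active set $\mathcal A_2$ as $\boldsymbol\gamma^*$. Let $\mathcal A_1$ be the active set of $\boldsymbol\beta^*$.

COGPER applies the iteration (2) to the $2K$ groups of $(\boldsymbol\beta,\boldsymbol\phi)$, with the loss
$$S_\tau(\boldsymbol\beta,\boldsymbol\phi)=\Psi_{1/2}(\boldsymbol\beta)+\Psi_\tau(\boldsymbol\beta+\boldsymbol\phi).$$
The oracle estimator $(\hat{\boldsymbol\beta}^o,\hat{\boldsymbol\phi}^o)$ minimizes $S_\tau$ over the pairs supported on $(\mathcal A_1,\mathcal A_2)$.

### 3.2 Theory for non-convex penalized COGPER

In this section $s=|\mathcal A_1|+|\mathcal A_2|$, $D$ is the total size of these $s$ groups, and the $h_i$ are the leverages of $\mathbf X_{\mathcal A_1\cup\mathcal A_2}$. We define $L_\nu$, $r_0$ and $r$ by (3) and (4). Conditions (C4) and (C5) refer to the matrix $\mathbf I_2\otimes\mathbf X$ with its $2K$ groups. Conditions (C2) and (C3) refer to
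$$\epsilon_i=(\mathbf x_i^\top\boldsymbol\gamma^*)(\eta_i-e_\tau).$$
With $\nu=0$, they ask only for sub-Gaussian $\eta_i$ and bounded scales. One may take $\nu=1$ if, in addition, $\eta_1$ has a bounded density and the scales are bounded away from zero.

**Theorem 5** *Assume (C1)–(C4), and let $C_1$ be a sufficiently large constant with the same dependence as in Theorem 2. Suppose that $\lambda_0\ge C_1r_0$, $\lambda\ge C_1\max(r,\lambda_0)$, and*
$$\min_{k\in\mathcal A_1}\|\boldsymbol\beta_k^*\|\ge C_1\lambda,\qquad \min_{k\in\mathcal A_2}\|\boldsymbol\phi_k^*\|\ge C_1\lambda.$$
*Then, with probability at least $1-\delta$, every COGPER iterate with $t\ge t^*$ equals $(\hat{\boldsymbol\beta}^o,\hat{\boldsymbol\phi}^o)$ and has supports $\mathcal A_1$ and $\mathcal A_2$. Part (b) of Theorem 2 also holds for $(\boldsymbol\beta,\boldsymbol\phi)$.*

The proof is given in Appendix 2.

### 3.3 Lower bounds for COGPER

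The leverage term is necessary even when the $\eta_i$ are known to be standard normal. Take the block design with $T=1$ and $4m\le n$. Add, as a separate group, the column $\mathbf u_0$ which equals 2 where $\mathbf z>0$ and 1 elsewhere.

**Theorem 6** *This design satisfies (C1) and (C4) with $\bar\rho=2$ and $\kappa=1/7$, and it has $L_\nu\le m+2$. There are constants $c,M>0$, depending only on $\tau_0$, with the following property. For any $b_0>0$, consider the models (6) with $\eta_i\sim N(0,1)$ that satisfy (C2), (C3) and*
$$\min_{k\in\mathcal A_1}\|\boldsymbol\beta_k^*\|\ge b_0,\qquad \min_{k\in\mathcal A_2}\|\boldsymbol\phi_k^*\|\ge c|\alpha|\sigma\sqrt{m/n}.$$
*For every selector, the supremum of $P(\hat{\mathcal A}_2\ne\mathcal A_2)$ over these models is at least $1/2$.*

Only two scale variables occur in the proof, whereas $m$ counts the active mean variables. Thus the size of the mean model can limit the detection of scale effects, however strong the mean effects are.

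**Corollary 7** *Define $b^*$ as in Sect. 2.3 for the recovery of $(\mathcal A_1,\mathcal A_2)$ in model (6), the signal being the smallest norm of an active group of $(\boldsymbol\beta^*,\boldsymbol\phi^*)$. Assume the conditions of Corollary 4 and $\log K\le c\alpha^2n$. Then (5) holds, and COGPER attains the upper bound.*

Both results are proved in Appendix 4.

## 4 Discussion

Moving from the mean to another expectile adds $|2\tau-1|\sigma\sqrt{L_\nu/n}$ to the signal needed for selection. The GLLA algorithms pay this price, and in the minimax sense no procedure pays less. The two sides of (5) agree whenever $d\lesssim\log K+\alpha^2\bar L$. This includes ungrouped regression at every level $\tau\in[\tau_0,1-\tau_0]$.

The results have some limits. We do not claim that the term $d$ is necessary for arbitrary selectors. The rate in Theorem 2(a) uses (C4) and up to a logarithmic number of iterations, and we do not treat heavy tails. In balanced designs with large cells, a logarithmic gap remains between Theorems 2 and 3. Finally, Theorem 3 uses error laws that vary with the covariates, so it says nothing about model (1) with i.i.d. errors. Theorem 6, on the other hand, holds within the linear scale model with i.i.d. Gaussian innovations.

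## Appendix 1: Proof of Proposition 1 and bounds for the oracle estimator

We treat both models together. For GPER, let $\boldsymbol\theta=\boldsymbol\beta$, $\mathcal L=\Psi_\tau$ and $\epsilon_{n+i}=0$. For COGPER, let $\boldsymbol\theta=(\boldsymbol\beta,\boldsymbol\phi)$, $\mathcal L=S_\tau$ and $\epsilon_{n+i}=y_i-\mathbf x_i^\top\boldsymbol\beta^*=\epsilon_i-\mathbb E\epsilon_i$. Put, respectively,
$$\mathbf Z=\begin{pmatrix}\mathbf X\\ \mathbf 0\end{pmatrix},\qquad \mathbf Z=\begin{pmatrix}\mathbf X&\mathbf X\\ \mathbf X&\mathbf 0\end{pmatrix},$$
and let $\mathcal A$ be the active set of $\boldsymbol\theta^*$. We have
$$\|\mathbf X(\mathbf v_1+\mathbf v_2)\|^2+\|\mathbf X\mathbf v_1\|^2\ge\tfrac13(\|\mathbf X\mathbf v_1\|^2+\|\mathbf X\mathbf v_2\|^2).$$
So the design conditions hold for $\mathbf Z$ after doubling $\bar\rho$ and dividing $\kappa,\varrho,\rho_{\min}$ by 3. In Appendices 1 and 2 these symbols denote the constants for $\mathbf Z$. Under (C4) we may take $\rho_{\min}=\kappa$. In this appendix, $C$ depends only on $\tau_0$ and $M$.

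Define $\Lambda:\mathbb R^{2n}\to\mathbb R^{2n}$ by $\Lambda_i(\mathbf u)=\psi(\epsilon_i-u_i)$ for $i\le n$ and $\Lambda_i(\mathbf u)=\epsilon_i-u_i$ for $i>n$. Then $\nabla\mathcal L(\boldsymbol\theta^*+\mathbf v)=-n^{-1}\mathbf Z^\top\Lambda(\mathbf Z\mathbf v)$. With $\mu=1-|\alpha|\ge2\tau_0$,
$$\langle\Lambda(\mathbf u)-\Lambda(\mathbf u'),\mathbf u'-\mathbf u\rangle\ge\mu\|\mathbf u-\mathbf u'\|^2,\qquad \|\Lambda(\mathbf u)-\Lambda(\mathbf u')\|\le2\|\mathbf u-\mathbf u'\|.\tag{7}$$
The vector $\boldsymbol\xi=\Lambda(\mathbf 0)$ is centered, and $(\xi_j,\xi_{n+j})$ is a function of $\epsilon_j$.

Let the columns of $\mathbf U$ be an orthonormal basis of the column space $\mathcal V$ of $\mathbf Z_{\mathcal A}$, and let $\mathbf H=\mathbf U\mathbf U^\top$. Each half of a vector in $\mathcal V$ lies in the span of the active columns of $\mathbf X$. Hence $H_{ii}\le h_i$ and $H_{n+i,n+i}\le h_i$ for $i\le n$. Put $\bar s_i=\mathbb E\operatorname{sgn}\epsilon_i$ and
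$$\mathbf W=\operatorname{diag}(1+\alpha\bar s_1,\dots,1+\alpha\bar s_n,1,\dots,1),\qquad \mathbf B=\mathbf U(\mathbf U^\top\mathbf W\mathbf U)^{-1}\mathbf U^\top,\qquad \boldsymbol\ell=\mathbf B\boldsymbol\xi.$$
The function $\varphi_i(t)=|\epsilon_i-t|-|\epsilon_i|+\bar s_it$ is 2-Lipschitz and vanishes at zero. Set $R_i=\varphi_i(\ell_i)$ for $i\le n$ and $R_i=0$ for $i>n$. Direct substitution gives
$$\Lambda(\boldsymbol\ell)=\boldsymbol\xi-\mathbf W\boldsymbol\ell+\alpha\mathbf R,\qquad \mathbf H(\boldsymbol\xi-\mathbf W\boldsymbol\ell)=\mathbf 0.\tag{8}$$
The vector $\boldsymbol\Delta=\mathbf Z(\hat{\boldsymbol\theta}^o-\boldsymbol\theta^*)$ lies in $\mathcal V$ and satisfies $\mathbf H\Lambda(\boldsymbol\Delta)=\mathbf 0$. By (7) and (8), $\mu\|\boldsymbol\Delta-\boldsymbol\ell\|^2\le\alpha\langle\mathbf H\mathbf R,\boldsymbol\Delta-\boldsymbol\ell\rangle$. Therefore
$$\|\boldsymbol\Delta-\boldsymbol\ell\|\le|\alpha|\,\|\mathbf H\mathbf R\|/\mu.\tag{9}$$

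For $i,j\le n$, write $\ell_{ij}=B_{ij}\xi_j+B_{i,n+j}\xi_{n+j}$ and $b_{ij}=(B_{ij}^2+B_{i,n+j}^2)^{1/2}$, so that $\ell_i=\sum_j\ell_{ij}$. Each $\ell_{ij}$ is a centered, $3b_{ij}$-Lipschitz function of $\epsilon_j$. From $\mathbf 0\preceq\mathbf B\preceq\mathbf H/\mu$ and $\mathbf B^2\preceq\mathbf H/\mu^2$ we get
$$b_{ii}\le Ch_i,\qquad \sum_jb_{ij}^2\le Ch_i,\qquad \sum_ib_{ij}^2\le Ch_j.\tag{10}$$

We use three standard facts. The first two are in Vershynin (2018, Sects. 2.6, 4.2 and 4.4), and the third is in Talagrand (1996, Theorem 6.6).

- (F1) A sum of independent centered variables with sub-Gaussian norms $c_j$ has sub-Gaussian norm at most $C(\sum_jc_j^2)^{1/2}$.
- (F2) A subspace of dimension $q$ contains a set of at most $5^q$ unit vectors $\mathbf g$ such that the projection of any $\mathbf u$ on the subspace has norm at most $2\max_{\mathbf g}|\mathbf g^\top\mathbf u|$.
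- (F3) If $F$ is convex and $c$-Lipschitz on $\mathbb R^n$ and $\boldsymbol\omega$ is uniform on $\{-1,1\}^n$, then $P(|F(\boldsymbol\omega)-\operatorname{med}F|>t)\le4e^{-t^2/(16c^2)}$.

**Lemma 1** *For every fixed orthogonal projection $\mathbf Q$ of $\mathbb R^{2n}$,*
$$\mathbb E\|\mathbf Q\mathbf R\|^2\le C\sigma^2\Big(L_\nu+\sum_{i\le n}Q_{ii}h_i\Big).$$

*Proof* Let $\bar\varphi_i(t)=\mathbb E\varphi_i(t)=\mathbb E\{|\epsilon_i-t|-|\epsilon_i|+t\operatorname{sgn}\epsilon_i\}$. The last integrand vanishes when $|\epsilon_i|>|t|$ and is bounded by $2|t|$. So (C3) gives $|\bar\varphi_i(t)|\le2M\sigma^{-\nu}|t|^{1+\nu}$.

The variable $t_i=\ell_i-\ell_{ii}$ is independent of $\epsilon_i$. By (F1) and (10), its sub-Gaussian norm is at most $C\sigma\sqrt{h_i}$. Decompose
$$R_i=\{\varphi_i(\ell_i)-\varphi_i(t_i)\}+\bar\varphi_i(t_i)+Y_i,\qquad Y_i=(\varphi_i-\bar\varphi_i)(t_i).$$
The first two terms have second moments at most $C\sigma^2h_i^2$ and $C\sigma^2h_i^{1+\nu}$. Since $h_i\le1$, they contribute at most $C\sigma^2L_\nu$. Also $\mathbb EY_i^2\le C\sigma^2h_i$.

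For the covariances we leave out a second observation, as is done for stable algorithms (Bousquet and Elisseeff 2002; Feldman and Vondrák 2018). For $i\ne j$, let $Y_i^j=(\varphi_i-\bar\varphi_i)(t_i-\ell_{ij})$, which does not depend on $\epsilon_j$. Both $Y_i$ and $Y_i^j$ have mean zero given all errors except $\epsilon_i$. Hence $\mathbb EY_i^jY_j=\mathbb EY_iY_j^i=\mathbb EY_i^jY_j^i=0$, and
$$|\mathbb EY_iY_j|=|\mathbb E(Y_i-Y_i^j)(Y_j-Y_j^i)|\le16\,\mathbb E|\ell_{ij}\ell_{ji}|\le C\sigma^2b_{ij}b_{ji}.$$
Finally, $2|Q_{ij}|b_{ij}b_{ji}\le Q_{ii}b_{ij}^2+Q_{jj}b_{ji}^2$. Summing and using (10) gives $\sum_{i,j\le n}Q_{ij}\mathbb EY_iY_j\le C\sigma^2\sum_{i\le n}Q_{ii}h_i$. □

*Proof of Proposition 1* Lemma 1 with $\mathbf Q=\mathbf H$ gives $\mathbb E\|\mathbf H\mathbf R\|^2\le C\sigma^2L_\nu$. Now apply (9). □

There may be exponentially many inactive groups, so second moments do not suffice for them. In the next lemma, Markov's inequality is applied to a single error term shared by all directions.

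**Lemma 2** *Let $\mathcal G$ be a fixed finite set of unit vectors. With probability at least $1-\delta$,*
$$\max_{\mathbf g\in\mathcal G}|\mathbf g^\top\mathbf R|\le C\sigma\sqrt{\log(2|\mathcal G|/\delta)+L_\nu/\delta}.$$

*Proof* Only the first $n$ coordinates matter, so we work in $\mathbb R^n$ with $\|\mathbf g\|\le1$.

*Step 1: symmetrization.* Let $\mathbf R'$ be an independent copy of $\mathbf R$. Lemma 1 for a projection of rank one gives $P(|\mathbf g^\top\mathbf R'|\le t_0)\ge1/2$ for each $\mathbf g$, where $t_0=C\sigma\sqrt{1+L_\nu}$. Conditioning on $\mathbf R$ and taking a maximizing $\mathbf g$, we obtain
$$P\big(\max_{\mathcal G}|\mathbf g^\top\mathbf R|>t+t_0\big)\le2P\big(\max_{\mathcal G}|\mathbf g^\top(\mathbf R-\mathbf R')|>t\big).\tag{11}$$
Put $x=\log(76|\mathcal G|/\delta)$ and write $R_i=V_i-|\epsilon_i|+\bar s_i\ell_i$, where $V_i=|\epsilon_i-\ell_i|$. By (F1), the last two terms contribute at most $C\sigma\sqrt x$ to $|\mathbf g^\top(\mathbf R-\mathbf R')|$, except with probability $2e^{-x}$.

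To treat $\mathbf V$, take independent copies $\epsilon_j^+,\epsilon_j^-$ of each $\epsilon_j$ and independent uniform signs $\omega_j$. The vectors $(\epsilon_j^{\omega_j})_j$ and $(\epsilon_j^{-\omega_j})_j$ are independent copies of the errors. The corresponding copies of $\mathbf V$ are $\mathbf V(\boldsymbol\omega)$ and $\mathbf V(-\boldsymbol\omega)$, where
$$V_i(\boldsymbol\omega)=|c_i+\zeta_i\omega_i-(\mathbf N\boldsymbol\omega)_i|,\qquad \zeta_j=\frac{\epsilon_j^+-\epsilon_j^-}2,\qquad N_{ij}=\frac{\ell_{ij}(\epsilon_j^+)-\ell_{ij}(\epsilon_j^-)}2.$$
The $c_i$, like $\boldsymbol\zeta$ and $\mathbf N$, depend only on the pairs $(\epsilon_j^+,\epsilon_j^-)$.

*Step 2: truncation of singular values.* The columns of $\mathbf N$ are independent, and by (10) the $j$th has norm at most $C\sqrt{h_j}|\zeta_j|$. Moreover $\mathbb E\mathbf N\mathbf N^\top=\frac12\operatorname{cov}(\ell_1,\dots,\ell_n)\preceq\sigma_1^2\mathbf I$, with $\sigma_1=C\sigma$. Thus $\mathbf E=\mathbf N\mathbf N^\top-\mathbb E\mathbf N\mathbf N^\top$ is a sum of independent centered matrices, and
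$$\mathbb E\|\mathbf E\|_F^2\le C\sigma^4\sum_jh_j^2.$$
Let $\upsilon_l$ and $\mathbf u_l$ be the singular values and left singular vectors of $\mathbf N$. Write $\mathbf N=\mathbf N_1+\mathbf N_2$, where $\mathbf N_1$ is obtained by replacing each $\upsilon_l$ by $\min(\upsilon_l,\sigma_1)$. Since $\upsilon_l^2-\sigma_1^2\le\mathbf u_l^\top\mathbf E\mathbf u_l$,
$$\|\mathbf N_2\|_F^2=\sum_l(\upsilon_l-\sigma_1)_+^2\le\sigma_1^{-2}\sum_l(\upsilon_l^2-\sigma_1^2)_+^2\le\sigma_1^{-2}\|\mathbf E\|_F^2.$$
So $\mathbb E\|\mathbf N_2\boldsymbol\omega\|^2\le C\sigma^2L_\nu$. Hence $\|\mathbf N_2\boldsymbol\omega\|\le C\sigma\sqrt{L_\nu/\delta}$, except with probability $\delta/4$. This event does not involve $\mathbf g$.

*Step 3: a fixed direction.* Fix $\mathbf g$ and let $I=\{i:xg_i^2>1\}$. Since $\mathbb E\exp(\zeta_i^2/\sigma^2)\le2$, Jensen's inequality gives
$$\mathbb E\exp\Big\{\sum_i\min(xg_i^2,1)\zeta_i^2/\sigma^2\Big\}\le2^x.$$
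Except with probability $e^{-x}$, the exponent is at most $2x$, and then
$$\|\boldsymbol\zeta_I\|^2\le2\sigma^2x,\qquad \sum_{i\notin I}g_i^2\zeta_i^2\le2\sigma^2.\tag{12}$$
Condition on pairs satisfying (12), and define
$$F(\boldsymbol\omega)=\sum_ig_i\,|c_i+\mathbb 1(i\notin I)\zeta_i\omega_i-(\mathbf N_1\boldsymbol\omega)_i|.$$
Splitting the sum by the sign of $g_i$ writes $F$ as a difference of two convex functions. Each is Lipschitz with constant $\sqrt2\sigma+\sigma_1$. Apply (F3) to both functions, at $\boldsymbol\omega$ and at $-\boldsymbol\omega$. The medians cancel, so $|F(\boldsymbol\omega)-F(-\boldsymbol\omega)|\le C\sigma\sqrt x$, except with probability $16e^{-x}$. Also
$$|\mathbf g^\top\mathbf V(\pm\boldsymbol\omega)-F(\pm\boldsymbol\omega)|\le\|\boldsymbol\zeta_I\|+\|\mathbf N_2\boldsymbol\omega\|.$$

A union bound gives $\max_{\mathcal G}|\mathbf g^\top(\mathbf R-\mathbf R')|\le C\sigma\sqrt{x+L_\nu/\delta}$, except with probability $19|\mathcal G|e^{-x}+\delta/4=\delta/2$. The lemma follows from (11). □

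**Lemma 3** *Assume (C1)–(C3) and $\mathbf Z_{\mathcal A}^\top\mathbf Z_{\mathcal A}\succeq n\rho_{\min}\mathbf I$. With probability at least $1-\delta$,*
$$\|\nabla\mathcal L(\boldsymbol\theta^*)\|_{2,\infty}\le C\bar\rho^{1/2}r_0,\qquad \|\nabla\mathcal L(\hat{\boldsymbol\theta}^o)\|_{2,\infty}\le C\bar\rho^{1/2}r,\qquad \|\hat{\boldsymbol\theta}^o-\boldsymbol\theta^*\|_{2,\infty}\le C\rho_{\min}^{-1/2}r.$$

*Proof* The blocks of the two gradients are $-\mathbf Z_k^\top\boldsymbol\xi/n$ and $-\mathbf Z_k^\top\Lambda(\boldsymbol\Delta)/n$. Each active block of $\hat{\boldsymbol\theta}^o-\boldsymbol\theta^*$ is the image of $\boldsymbol\Delta$ under a fixed matrix of rank at most $d$ and norm at most $(n\rho_{\min})^{-1/2}$. By (F2), it suffices to show that
$$|\mathbf g^\top\boldsymbol\xi|\le C\sqrt n\,r_0,\qquad |\mathbf g^\top\Lambda(\boldsymbol\Delta)|+|\mathbf g^\top\boldsymbol\Delta|\le C\sqrt n\,r$$
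on a fixed set $\mathcal G$ of at most $4K5^d$ unit vectors. By (7)–(9),
$$|\mathbf g^\top\Lambda(\boldsymbol\Delta)|+|\mathbf g^\top\boldsymbol\Delta|\le|\mathbf g^\top(\boldsymbol\xi-\mathbf W\boldsymbol\ell)|+|\mathbf g^\top\boldsymbol\ell|+|\alpha|\big(|\mathbf g^\top\mathbf R|+3\|\mathbf H\mathbf R\|/\mu\big).$$
By (F1), all terms that are linear in $\boldsymbol\xi$ are at most $C\sqrt n\,r_0$ on $\mathcal G$, except with probability $\delta/3$.

If $L_\nu/\delta\le D$, bound $|\mathbf g^\top\mathbf R|$ by Lemma 2, and bound $\|\mathbf H\mathbf R\|$ by Lemma 1 and Markov's inequality, each at level $\delta/3$. Otherwise, bound both by $\|\mathbf R\|\le2\|\boldsymbol\ell\|$. By (F1) and (F2) applied to $\mathcal V$, this is at most $C\sigma\sqrt{D+\log(1/\delta)}$, except with probability $\delta/3$. Both cases give the claim. □

## Appendix 2: Proof of Theorems 2 and 5

We work on the event of Lemma 3 and put $a_0=\min(1,a_2)$. Let $\hat{\boldsymbol\theta}$ minimize $\mathcal L(\boldsymbol\theta)+\sum_kw_k\|\boldsymbol\theta_k\|$, and let $\bar{\boldsymbol\theta}$ be supported on $\mathcal A$. Write $\mathbf v=\hat{\boldsymbol\theta}-\bar{\boldsymbol\theta}$ and $g_k=\|\nabla_k\mathcal L(\bar{\boldsymbol\theta})\|$. The KKT conditions and (7) give
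$$\frac\mu n\|\mathbf Z\mathbf v\|^2\le\sum_{k\in\mathcal A}(w_k+g_k)\|\mathbf v_k\|-\sum_{k\notin\mathcal A}(w_k-g_k)\|\mathbf v_k\|.\tag{13}$$

*The initial estimator.* Take $\bar{\boldsymbol\theta}=\boldsymbol\theta^*$ and $w_k=\lambda_0$. For large $C_1$ we have $g_k\le\lambda_0/2$. Then $\mathbf v=\hat{\boldsymbol\theta}^{(0)}-\boldsymbol\theta^*$ satisfies
$$\|\mathbf v_{\mathcal A^c}\|_{2,1}\le3\|\mathbf v_{\mathcal A}\|_{2,1},\qquad \frac\mu n\|\mathbf Z\mathbf v\|^2\le\frac32\lambda_0\|\mathbf v_{\mathcal A}\|_{2,1}.\tag{14}$$

*One iteration.* Take $\bar{\boldsymbol\theta}=\hat{\boldsymbol\theta}^o$. Now $g_k=0$ on $\mathcal A$, and $\bar g=\max_kg_k\le a_1\lambda/2$ for large $C_1$. Let
$$\mathcal E_t=\{k\in\mathcal A:w_k^{(t+1)}>0\},\qquad \mathcal F_t=\{k\notin\mathcal A:w_k^{(t+1)}<a_1\lambda\}.$$
For $\mathbf v=\hat{\boldsymbol\theta}^{(t+1)}-\hat{\boldsymbol\theta}^o$, inequality (13) implies
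$$\frac\mu n\|\mathbf Z\mathbf v\|^2+\frac{a_1\lambda}2\|\mathbf v_{(\mathcal A\cup\mathcal F_t)^c}\|_{2,1}\le\big(\lambda|\mathcal E_t|^{1/2}+\bar g|\mathcal F_t|^{1/2}\big)\|\mathbf v\|.\tag{15}$$
If both sets are empty, then $\mathbf v$ is supported on $\mathcal A$ and $\mathbf Z\mathbf v=\mathbf 0$. In that case $\hat{\boldsymbol\theta}^{(t+1)}=\hat{\boldsymbol\theta}^o$.

*Part (a).* Put $\Gamma=\max\{2/a_1,4/(\mu\kappa)\}$, and note that $\Gamma\ge2$ because $a_1\le1$. For large $C_1$, Lemma 3 gives
$$\bar g\le a_2\mu\kappa\lambda/4,\qquad \min_{k\in\mathcal A}\|\hat{\boldsymbol\theta}_k^o\|\ge(a+\Gamma)\lambda.$$
In particular, $\hat{\boldsymbol\theta}^o$ has support $\mathcal A$.

Let $e_t=\|\hat{\boldsymbol\theta}^{(t)}-\hat{\boldsymbol\theta}^o\|$. By (14) and (C4), $\|\hat{\boldsymbol\theta}^{(0)}-\boldsymbol\theta^*\|\le3\sqrt s\lambda_0/(2\mu\kappa)$. By (7) and (C4), $\mu\kappa\|\hat{\boldsymbol\theta}^o-\boldsymbol\theta^*\|\le\|\nabla_{\mathcal A}\mathcal L(\boldsymbol\theta^*)\|\le\sqrt s\lambda_0/2$. Hence, for large $C_1$,
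$$e_0\le a_0C_1\sqrt s\lambda_0\le a_0\sqrt s\lambda.$$
A block of $\hat{\boldsymbol\theta}^{(t)}-\hat{\boldsymbol\theta}^o$ has norm greater than $\Gamma\lambda$ on $\mathcal E_t$ and greater than $a_2\lambda$ on $\mathcal F_t$. Therefore
$$|\mathcal E_t|^{1/2}\le e_t/(\Gamma\lambda),\qquad |\mathcal F_t|^{1/2}\le e_t/(a_2\lambda),\tag{16}$$
and both sets are empty if $e_t\le a_0\lambda$.

Suppose that $e_t\le a_0\sqrt s\lambda$. Then $|\mathcal F_t|\le s$ and $|\mathcal E_t|\le s/\Gamma^2$, so (15) gives $\|\mathbf v_{(\mathcal A\cup\mathcal F_t)^c}\|_{2,1}\le2\sqrt s\|\mathbf v\|$. Thus $\|\mathbf v\|_{2,1}\le(2+\sqrt2)\sqrt s\|\mathbf v\|$, and (C4) applies. By (15) and (16),
$$\mu\kappa\,e_{t+1}\le\Big(\frac1\Gamma+\frac{\bar g}{a_2\lambda}\Big)e_t\le\frac{\mu\kappa}2e_t.$$
By induction, $e_t\le2^{-t}a_0C_1\sqrt s\lambda_0$. For $t\ge t^*-1$ this is at most $a_0\lambda$, and so $\hat{\boldsymbol\theta}^{(t+1)}=\hat{\boldsymbol\theta}^o$.

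*Part (b).* By (14) and (C5), $\|\hat{\boldsymbol\theta}^{(0)}-\boldsymbol\theta^*\|_{2,\infty}\le3\lambda_0/(2\mu\varrho)\le a_0\lambda$ for large $C_1$. By Lemma 3, $\|\hat{\boldsymbol\theta}^o-\boldsymbol\theta^*\|_{2,\infty}\le a_0\lambda$ as well. For both vectors, the active blocks have norm at least $a\lambda$ and the other blocks have norm at most $a_2\lambda$. By induction, $\mathcal E_t=\mathcal F_t=\emptyset$ and $\hat{\boldsymbol\theta}^{(t+1)}=\hat{\boldsymbol\theta}^o$ for all $t\ge0$. □

## Appendix 3: Proof of Theorem 3

We construct two families of densities, both affine in a parameter, whose expectiles repeatedly meet and separate as the parameter varies. We then place priors with matching moments on the two kinds of parameter values.

*Step 1: the densities.* Put $w=(\tau_0^2/64)\sqrt{J/T}$ and $\bar u=16w/\tau_0$. Since $J\le2T$, we have $w<1/2$ and $\bar u\le\tau_0/2$. The density $f=\tau\mathbb 1_{[-1,0]}+(1-\tau)\mathbb 1_{(0,1]}$ has expectile zero, and so does
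$$q_0(y)=\tfrac12w^{\nu-1}f(y/w)+(1-\tfrac12w^\nu)f(y).$$
Define
$$G=\mathbb 1_{(3/4,1]}-\mathbb 1_{(1/2,3/4]},\qquad S(y)=\tfrac14\tau_0w^{\nu-1}\cos(2\pi Jy/w)\mathbb 1_{[0,w]}(y).$$
For $0\le u\le\bar u$, let $q_u=q_0+uG$ and $\tilde q_u=q_u+S$. Both $G$ and $S$ integrate to zero. Also $q_0\ge\tau_0/2$ on $[-1,1]$, and $q_0\ge\tau_0w^{\nu-1}/2$ on $[0,w]$. Hence $q_u$ and $\tilde q_u$ are densities on $[-1,1]$.

They are bounded by $2+w^{\nu-1}\mathbb 1_{[-w,w]}$. So any interval of length $2t$ has mass at most
$$\min(1,4t)+2w^{\nu-1}\min(t,w)\le6t^\nu.\tag{17}$$

*Step 2: their expectiles.* For a density $q$, the function $\Phi_q(t)=\int\psi(y-t)q(y)\,dy$ decreases with slopes in $[-2,-\mu]$, and its root is $\mathscr E^\tau(q)$. We have $S=\chi''$ almost everywhere, where
$$\chi(y)=\chi_0\sin^2(\pi Jy/w)\mathbb 1_{[0,w]}(y),\qquad \chi_0=\frac{\tau_0w^{1+\nu}}{8\pi^2J^2}.$$
Both $\chi$ and $\chi'$ vanish at $0$ and $w$. Integration by parts gives $\int(y-t)S(y)\,dy=0$ and $\int|y-t|S(y)\,dy=2\chi(t)$. Also $\int yG(y)\,dy=1/16$. Thus, for $t\in[0,w]$,
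$$\Phi_{q_u}(t)=\Phi_{q_0}(t)+\tau u/8,\qquad \Phi_{\tilde q_u}(t)=\Phi_{q_u}(t)+2\alpha\chi(t).$$

The map $u(t)=-8\Phi_{q_0}(t)/\tau$ is continuous and strictly increasing from $[0,w]$ into $[0,\bar u]$, and $\mathscr E^\tau(q_{u(t)})=t$. Let
$$\Omega(t)=\alpha^{-1}\{\mathscr E^\tau(\tilde q_{u(t)})-t\}.$$
By the slope bounds, $\Omega$ is continuous and $\chi\le\Omega\le2\chi/\mu$. It therefore vanishes at $t_{2j}=jw/J$ for $0\le j\le J$. By the intermediate value theorem, it equals $\chi_0$ at some $t_{2j+1}\in(t_{2j},t_{2j+2})$ for each $0\le j<J$. Put $u_j=u(t_j)$, so that $u_0<\dots<u_{2J}$.

*Step 3: the priors.* The divided difference coefficients $c_j=\prod_{l\ne j}(u_j-u_l)^{-1}$ have sign $(-1)^j$. They satisfy $\sum_jc_ju_j^l=0$ for $0\le l<2J$. Let $\pi_0$ and $\pi_1$ be the probability measures with weights proportional to $|c_j|$ on the points $u_j$ with even and odd index, respectively. Their moments of order less than $2J$ coincide.

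In one block, draw $u$ from $\pi_0$ or $\pi_1$. Then draw $T$ observations from $\tilde q_u$ for the first cell and $T$ from $q_u$ for the second, all independently. Given $u$, the likelihood ratio with respect to $u=0$ is
$$\prod_{i=1}^{2T}\{1+ug(y_i)\}=\sum_{l=0}^{2T}u^lE_l,\qquad g=G/q_0,$$
where $E_l$ is the $l$th elementary symmetric polynomial in the $g(y_i)$. Here we used that $S=0$ on the support of $G$.

Under $u=0$, the $g(y_i)$ are independent and centered, with variance at most $1/\tau_0$. So the $E_l$ are orthogonal, and $\mathbb EE_l^2\le\binom{2T}l\tau_0^{-l}$. The $l$th moments of the priors differ by at most $\bar u^l$. By the Cauchy–Schwarz inequality, the total variation distance between the two block mixtures satisfies
$$4\,\mathrm{TV}^2\le\sum_{l=2J}^{2T}\binom{2T}l\Big(\frac{\bar u^2}{\tau_0}\Big)^l\le\sum_{l\ge2J}\Big(\frac{eT\bar u^2}{J\tau_0}\Big)^l\le\sum_{l\ge2J}4^{-l},$$
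because $T\bar u^2/(J\tau_0)=\tau_0/16$. If $J=T+1$, the first sum is empty and $\mathrm{TV}=0$. Otherwise $\mathrm{TV}\le4^{-J}\le1/(4m)$. For $m$ independent blocks, the distance is therefore at most $1/4$.

*Step 4: the regression models.* Multiply all observations by $\sigma/3$ and add a large common constant. Give the observations outside the blocks the law $f$ scaled by $\sigma/3$. For each draw of the block parameters, the expectiles are linear in the columns of the design, so (1) holds. The errors are bounded by $2\sigma/3$, which gives (C2). Inequality (17) gives (C3) with $M=18$.

The coefficient of $\mathbf z$ is zero under $\pi_0$. Under $\pi_1$ its absolute value is
$$\frac{|\alpha|\sigma\chi_0}6\sqrt{\frac{2mT}n}\ge\frac{c|\alpha|\sigma}{J^{(3-\nu)/2}}\sqrt{\frac{\bar L}n}.$$
The common constant makes every block coefficient larger than this. The $2mT$ nonzero leverages lie in $[1/(2T),1/T]$, so $\bar L/4\le L_\nu\le\bar L$.

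A selector yields a test between the two mixtures. The sum of the two error probabilities of this test is at least $3/4$. Hence the selector fails with probability at least $3/8$ under some model in the support of the priors. □

## Appendix 4: Proof of Theorem 6 and Corollaries 4 and 7

For standard normal $\eta$, the identity $e_\tau=\alpha\,\mathbb E|\eta-e_\tau|$ gives $|\alpha|\sqrt{2/\pi}\le|e_\tau|\le1/\mu$. So there is $c_2=c_2(\tau_0)\in(0,1]$ such that, with $\varsigma=c_2\sigma$, the variables $\varsigma(\eta-e_\tau)$ and $2\varsigma(\eta-e_\tau)$ satisfy (C2). They also satisfy (C3), with $M=1/c_2$, for every $\nu$.

*Proof of Theorem 6* Condition (C1) follows from $\|\mathbf u_0\|^2=n+3m\le2n$. Write $\mathbf v=(v_0,\mathbf v')$, where $v_0$ is the coefficient of $\mathbf u_0$. The restriction of $\mathbf u_0$ to the pairs has squared norm $5m\le5n/4$, and at least $n/2$ rows lie outside the pairs. Hence
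$$\frac{\|\mathbf X\mathbf v\|^2}n\ge\frac{v_0^2}2+\big(\|\mathbf v'\|-\sqrt{5/4}\,|v_0|\big)_+^2\ge\frac{\|\mathbf v\|^2}7.$$
This proves (C4). Also $L_\nu\le\operatorname{rank}\mathbf X=m+2$.

Under the first hypothesis, let $\mathbf X\boldsymbol\gamma^*=\varsigma\mathbf u_0$. Under the second, let $\mathbf X\boldsymbol\gamma^*=\varsigma(\mathbf u_0-\sqrt{2m/n}\,\mathbf z)$. The scales within each pair are $(2\varsigma,\varsigma)$ in the first case and $(\varsigma,2\varsigma)$ in the second. They agree outside the pairs. The two sets $\mathcal A_2$ differ, and every active coefficient of $\boldsymbol\phi^*$ has absolute value at least $|e_\tau|\varsigma\sqrt{2m/n}\ge c|\alpha|\sigma\sqrt{m/n}$.

Under both hypotheses, let $\boldsymbol\beta^*$ be supported on the pair indicators, and draw the pair means independently from $N(\vartheta_0,\vartheta^2)$. For one pair, consider the invertible transform
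$$\Big(y_1-y_2,\ \frac{y_1+y_2-2\vartheta_0}{2\vartheta}\Big).$$
It is a centered Gaussian vector whose law does not depend on $\vartheta_0$. Under either hypothesis, its covariance tends to $\operatorname{diag}(5\varsigma^2,1)$ as $\vartheta\to\infty$.

Given $\varepsilon>0$, we can therefore choose $\vartheta$ so that the two mixtures of the full sample are within $\varepsilon$ in total variation. We then choose $\vartheta_0$ so that all pair coefficients exceed $b_0$ with prior probability at least $1-\varepsilon$. The worst error probability over the admissible models is at least $(1-\varepsilon)/2-\varepsilon$. Let $\varepsilon\to0$. □

*Proof of Corollaries 4 and 7* The upper bounds follow from Theorems 2(a) and 5 with $\delta=1/4$. One fixes a SCAD penalty, tunes it with $\bar L$ in place of $L_\nu$, and runs $1+\lceil\frac12\log_2(2K)\rceil$ iterations.

For the lower bound $c|\alpha|\sigma\sqrt{\bar L/n}$, use Theorem 3 with $T=1$ and $m=\lfloor\bar L/2\rfloor$, or Theorem 6 with $m=\lfloor\bar L\rfloor-2$. In both cases $m\ge\bar L/4$ and $L_\nu\le\bar L$. The columns fit into at most $K$ groups of size at most $d$.

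It remains to obtain the term $\log K$. When $\log K\le cn$, Hoeffding's inequality provides an $n\times K$ sign matrix whose first column is constant and equal to one, with $|\mathbf X_j^\top\mathbf X_l|\le n/64$ for $j\ne l$. Take singleton groups. Then $\|\mathbf X\mathbf v\|^2/n\ge\|\mathbf v\|^2-\|\mathbf v\|_1^2/64$, and the same holds for $\mathbf I_2\otimes\mathbf X$. So (C4) holds with $\kappa=1/2$ for $s\le2$.

Consider the $K$ models $y_i=bX_{ij}+\varsigma(\eta_i-e_\tau)$ for GPER, or $y_i=bX_{ij}+\varsigma\eta_i$ for COGPER, with $b=\varsigma\sqrt{\log K/(8n)}$. They have $L_\nu\le2$. In the coupled case, the only nonzero entry of $\boldsymbol\phi^*$ has absolute value $|e_\tau|\varsigma\ge b$, because $\log K\le c\alpha^2n$. The pairwise Kullback–Leibler divergences are at most $2nb^2/\varsigma^2=\frac14\log K$. By Fano's inequality, every selector fails in one of these models with probability at least
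$$1-\frac{\frac14\log K+\log2}{\log K}\ge\frac12.$$
Taking the larger of the two lower bounds proves (5). □
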